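# A Short Proof of the Information Thresholds in a Two-Route Bayesian Congestion Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short, self-contained proof of the main results of Liu, Amin, and Schwartz (2016) on the value of traffic information. The network has two parallel routes with affine costs. The route with the weakly lower free-flow time is subject to incidents, and demand is large enough for both routes to be used. A fraction of the players observe a signal about the incident. The others know only the marginal distributions of the state and the signal, and treat the two as independent. We show that each equilibrium condition amounts to projecting one number onto an interval. This yields existence, uniqueness, and all four equilibrium regimes at once, with no enumeration of the 27 patterns of route use. A sign check then shows that informed players have a strict advantage exactly when their fraction is below an explicit threshold, and one derivative determines how the social cost varies with that fraction. These two theorems were originally proved for a perfect signal. The same argument covers every symmetric binary signal of accuracy above one half.

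*Key words:* Bayesian Wardrop equilibrium, value of information, traffic incidents

## 1. Introduction

This article revisits a basic model of route choice in which only some commuters subscribe to a traveler information system. Subscribers can avoid an incident, but in doing so they congest the detour for one another. Their advantage therefore depends on how many of them there are, and so does the benefit to society. Liu, Amin, and Schwartz (2016), hereafter LAS, determined both dependences on a two-route network. We ask: *can their results be derived without sorting equilibria by which players use which routes?*

Earlier studies by Arnott et al. (1991) and Mahmassani and Jayakrishnan (1991) found that providing more information need not reduce congestion. The analysis of LAS makes this precise in two stages.

- **Equilibrium.** Each of three player types may use the first route, the second, or both, which gives 27 patterns. Their Propositions 1–4 verify four of these. The other 23 are rejected, some by a dominance argument, and the exhaustive check is omitted.
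- **Value of information.** For a perfect signal, their Theorem 1 (individual value) follows from two lemmas and a pass through the regimes. Their Theorem 2 (social value) follows by expanding the social cost in each regime and comparing the vertices of the resulting quadratics with the regime boundaries.

A second line of work assumes that all beliefs come from a common prior. Wu, Amin, and Ozdaglar (2021) obtain thresholds on general networks from a weighted potential and sensitivity analysis of convex programs, and Wu and Amin (2019) give the two-route equilibrium for a noisy signal. These theorems do not apply to the beliefs that LAS analyze, and they lead to a different threshold (Sec. 5.2). Related models appear in Wu, Liu, and Amin (2017) and Wu (2017). We have not consulted the full texts of these last two works, so we claim no priority for the extension to noisy signals.

Our contribution is a simpler argument for both stages. The response of the informed players is a projection onto an interval. After substituting it, we are left with one nondecreasing function of one variable, whose only zero can be written down. This proves the equilibrium characterization, including uniqueness (Proposition 1). Theorems 1 and 2 of LAS then take a few lines each, because the equilibrium costs never need to be expanded in the model parameters. No potential function, fixed-point theorem, or result of LAS is invoked. All statements concern the two-route affine model of Assumption 1, with the beliefs of Section 4 and any signal accuracy in $(1/2,1]$.

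Several ingredients are borrowed. The model, the constants, and the four regimes are due to LAS, who also state the convexity inequality of Section 4 in treating their last regime. The link between equilibrium conditions and projections is standard (Facchinei and Pang 2003). Our bracket notation follows Cianfanelli et al. (2023), who use it for socially optimal flows on two links.

Sections 2 and 3 set up the environment and the game, and Section 4 specifies the beliefs. Section 5 solves for the equilibrium, Section 6 proves the theorems on the value of information, and Section 7 concludes.

## 2. Modeling Environment

### 2.1. Random Incidents

Nonatomic players of total mass $D$ choose between parallel routes $r_1$ and $r_2$. The state $\theta$ is $\mathbf a$ (an incident on $r_1$) with probability $p\in(0,1)$, and $\mathbf n$ (normal) otherwise. At load $q$ the routes cost

$$\ell_1^\theta(q)=\alpha_1^\theta q+\beta_1,\qquad \ell_2(q)=\alpha_2q+\beta_2 .$$

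The following assumption is in force throughout.

**Assumption 1.** $\alpha_1^{\mathbf a}>\alpha_1^{\mathbf n}>0$, $\ \alpha_2>0$, $\ \beta_2\ge\beta_1$, and $D>(\beta_2-\beta_1)/\alpha_1^{\mathbf n}$.

LAS also require $\alpha_1^{\mathbf a}>\alpha_2\ge\alpha_1^{\mathbf n}$, which we do not need.

### 2.2. Heterogeneous Information

Population H has mass $h=\lambda D$, where $\lambda\in[0,1]$. Its members all observe one signal $y\in\{\mathbf a,\mathbf n\}$, which in either state is correct with probability $\eta\in(1/2,1]$. The signal probabilities

$$\pi_{\mathbf a}=p\eta+(1-p)(1-\eta),\qquad \pi_{\mathbf n}=1-\pi_{\mathbf a}$$

are both positive. Population L has mass $D-h$ and observes nothing. There are thus three types: H**a**, H**n**, and L.

## 3. Bayesian Routing Game

### 3.1. Strategies and Equilibrium

Let $u$ be the load that L places on $r_1$, and let $Q_y$ be the *total* load on $r_1$ when the signal is $y$. A strategy profile is a triple $(u,Q_{\mathbf a},Q_{\mathbf n})$ with

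$$u\in[0,D-h],\qquad Q_{\mathbf a},Q_{\mathbf n}\in[u,u+h].$$

Type H$y$ places $Q_y-u$ on $r_1$ and $u+h-Q_y$ on $r_2$.

**Definition 1.** A profile is a *Bayesian Wardrop Equilibrium* (BWE) if every type places positive load only on routes of least expected cost under its own belief.

### 3.2. Costs and Value of Information

Costs are evaluated under the true joint distribution of $(\theta,y)$. Given $y$, the expected route costs are

$$c_1^y=\mathbb E[\alpha_1^\theta\mid y]\,Q_y+\beta_1,\qquad c_2^y=\ell_2(D-Q_y).$$

Let $x=u/(D-h)$ be the fraction of L on $r_1$. In equilibrium, the expected costs per player are

$$C^{\mathrm H}=\sum_y\pi_y\min\{c_1^y,c_2^y\},\qquad C^{\mathrm L}=\sum_y\pi_y\big(xc_1^y+(1-x)c_2^y\big).\tag{1}$$

At $\lambda=0$, $C^{\mathrm H}$ is the cost of a lone subscriber. At $\lambda=1$ we set $x=0$; the choice is immaterial, since the two routes will then cost the same.

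The social cost is $\bar C=\lambda C^{\mathrm H}+(1-\lambda)C^{\mathrm L}$, and $C^0$ denotes its value at $\lambda=0$. The *relative individual value* and the *social value* of information are

$$V=C^{\mathrm L}-C^{\mathrm H},\qquad W=C^0-\bar C .$$

(The displayed definition of $V$ in LAS has the opposite sign. Their lemmas and proofs use the sign adopted here.)

## 4. Beliefs

We use the beliefs under which LAS solve the game. Type H$y$ holds the Bayesian posterior $\Pr(\theta\mid y)$. Type L assigns probability $\Pr(\theta)\pi_y$ to the pair $(\theta,y)$. It therefore ignores the correlation between the state and the informed traffic, like a fully cursed player in the sense of Eyster and Rabin (2005).

Define

$$K_0=\alpha_2D+\beta_2-\beta_1>0,\qquad m_y=\mathbb E[\alpha_1^\theta\mid y]+\alpha_2,\qquad \bar m=\sum_y\pi_ym_y,\qquad \bar Q=\sum_y\pi_yQ_y,$$

and put $K_y=K_0/m_y$ and $\bar K=K_0/\bar m$. The *gap* of a type is the expected cost of $r_1$ minus that of $r_2$, under the belief of that type. The gaps of H$y$ and L are

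$$g_y=c_1^y-c_2^y=m_yQ_y-K_0=m_y(Q_y-K_y),\qquad g_{\mathrm L}=\bar m\bar Q-K_0=\bar m(\bar Q-\bar K).\tag{2}$$

The second formula holds because the slope and the load are independent under the belief of L.

Finally, define $M$ by

$$\pi_{\mathbf a}K_{\mathbf a}+\pi_{\mathbf n}M=\bar K.\tag{3}$$

These constants satisfy

$$0<K_{\mathbf a}<\bar K<M<K_{\mathbf n}<D.\tag{4}$$

Indeed, since $\eta>1/2$, an incident is more likely after signal $\mathbf a$ than after signal $\mathbf n$, so $m_{\mathbf n}<\bar m<m_{\mathbf a}$. Hence $K_{\mathbf a}<\bar K$, and then $\bar K<M$ by (3). Strict convexity of $t\mapsto K_0/t$ gives $\bar K<\pi_{\mathbf a}K_{\mathbf a}+\pi_{\mathbf n}K_{\mathbf n}$, which by (3) means $M<K_{\mathbf n}$. Lastly, Assumption 1 gives $K_0<(\alpha_1^{\mathbf n}+\alpha_2)D\le m_{\mathbf n}D$, so $K_{\mathbf n}<D$.

## 5. Equilibrium

### 5.1. Equilibrium Characterization

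The regime boundaries are

$$\Lambda_1=\frac{M-K_{\mathbf a}}{D},\qquad \Lambda_2=\frac MD,\qquad \Lambda_3=\frac{K_{\mathbf n}}D,$$

and $0<\Lambda_1<\Lambda_2<\Lambda_3<1$ by (4). For $A\le B$, write $[K]_A^B=\max\{A,\min\{K,B\}\}$ for the point of $[A,B]$ nearest to $K$.

**Lemma 1.** *Let $z\in[A,B]$. Suppose that a type places $z-A$ on $r_1$ and $B-z$ on $r_2$, and that its gap has the same sign (positive, zero, or negative) as $z-K$. Then its equilibrium condition holds if and only if $z=[K]_A^B$.*

*Proof of Lemma 1.* The condition says that $z=A$ if $z>K$, and that $z=B$ if $z<K$. Equivalently, $z$ cannot be moved closer to $K$ within $[A,B]$. ∎

**Proposition 1 [Equilibrium in all regimes].** *Under Assumption 1 and the beliefs of Section 4, for every $p\in(0,1)$, $\eta\in(1/2,1]$, and $\lambda\in[0,1]$, there is exactly one BWE. It is continuous in $\lambda$ and is given by Table 1.*

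**Table 1.** Equilibrium loads on $r_1$, with $h=\lambda D$.

| Regime | Range of $\lambda$ | $u$ | $Q_{\mathbf a}$ | $Q_{\mathbf n}$ |
|---|---|---|---|---|
| $\phi_1$ | $[0,\Lambda_1)$ | $\bar K-\pi_{\mathbf n}h$ | $\bar K-\pi_{\mathbf n}h$ | $\bar K+\pi_{\mathbf a}h$ |
| $\phi_2$ | $[\Lambda_1,\Lambda_2]$ | $M-h$ | $K_{\mathbf a}$ | $M$ |
| $\phi_3$ | $(\Lambda_2,\Lambda_3)$ | $0$ | $K_{\mathbf a}$ | $h$ |
| $\phi_4$ | $[\Lambda_3,1]$ | $0$ | $K_{\mathbf a}$ | $K_{\mathbf n}$ |

*Proof of Proposition 1.* By (2) and Lemma 1, the conditions of the two informed types are equivalent to

$$Q_y=[K_y]_u^{u+h},\qquad y\in\{\mathbf a,\mathbf n\}.\tag{5}$$

Through (5), $\bar Q$ becomes a nondecreasing function $\bar Q(u)$, defined for all real $u$. Put

$$u_0=\min\{\bar K-\pi_{\mathbf n}h,\ M-h\}.$$

By (4), the number $u_0+h=\min\{\bar K+\pi_{\mathbf a}h,\,M\}$ lies strictly between $K_{\mathbf a}$ and $K_{\mathbf n}$. For $u$ near $u_0$, (5) therefore reads $Q_{\mathbf a}=\max\{u,K_{\mathbf a}\}$ and $Q_{\mathbf n}=u+h$. Using (3), we get for such $u$

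$$\bar Q(u)-\bar K=\max\big\{u+\pi_{\mathbf n}h-\bar K,\ \ \pi_{\mathbf n}(u+h-M)\big\}.$$

The right side is strictly increasing and vanishes at $u_0$. Since $\bar Q$ is nondecreasing everywhere, $g_{\mathrm L}=\bar m(\bar Q(u)-\bar K)$ has the sign of $u-u_0$ for *every* $u$. Given (5), Lemma 1 thus shows that the condition of L is equivalent to

$$u=[u_0]_0^{D-h}=\max\{u_0,0\},\tag{6}$$

where we used $u_0\le M-h<D-h$. Equations (5) and (6) define exactly one profile, and it is continuous in $h$.

To read off the table, note that $\bar K-\pi_{\mathbf n}h=\pi_{\mathbf a}K_{\mathbf a}+\pi_{\mathbf n}(M-h)$ is a weighted average of $K_{\mathbf a}$ and $M-h$. In $\phi_1$ we have $M-h>K_{\mathbf a}$, so $u=\bar K-\pi_{\mathbf n}h$ and

$$K_{\mathbf a}<u\le u+h<M\qquad\text{in }\phi_1.\tag{7}$$

In the other regimes $M-h\le K_{\mathbf a}$, so $u=\max\{M-h,0\}\le K_{\mathbf a}$. Substituting in (5) gives the last two columns. ∎

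### 5.2. Remarks on Equilibrium Structure

Our $\bar K$, $K_{\mathbf a}$, $K_{\mathbf n}$ are the constants $K_1,K_2,K_3$ of LAS, and $M$ is their $K_4$ when $\eta=1$. The regime boundaries also agree. For $\Lambda_1$, this follows from

$$M-K_{\mathbf a}=\frac{\bar K-K_{\mathbf a}}{\pi_{\mathbf n}}=\frac{\bar K(m_{\mathbf a}-\bar m)}{\pi_{\mathbf n}m_{\mathbf a}}.$$

The split fractions $u/(D-h)$ and $(Q_y-u)/h$ are those of their Propositions 1–4, apart from one misprint. Their Proposition 2 gives the load of H**a** as $(\pi_{\mathbf n}h+\pi_{\mathbf a}K_{\mathbf a}-\bar K)/\pi_{\mathbf n}$, which equals $h-M\le0$. Deleting the factor $\pi_{\mathbf a}$ gives the correct load $h+K_{\mathbf a}-M$.

The belief of L matters. If L knew the joint distribution of $(\theta,y)$, the loads would reach $(K_{\mathbf a},K_{\mathbf n})$ already at $\lambda=(K_{\mathbf n}-K_{\mathbf a})/D$ (Wu and Amin 2019, Proposition 1). Here L regards $r_1$ as strictly worse at those loads, because $M<K_{\mathbf n}$. Population H must then supply the whole load $K_{\mathbf n}$, which explains the larger threshold $\Lambda_3=K_{\mathbf n}/D$.

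## 6. Value of Information

We now evaluate $V$ and $W$ at the unique equilibrium. The case $\eta=1$ of Theorems 1 and 2 below gives Theorems 1 and 2 of LAS.

### 6.1. Individual value of information

**Theorem 1.** *Under the hypotheses of Proposition 1, $V>0$ for $\lambda<\Lambda_3$, and $V=0$ for $\lambda\ge\Lambda_3$.*

*Proof of Theorem 1.* By (1),

$$V=\sum_y\pi_y\big(x\max\{g_y,0\}+(1-x)\max\{-g_y,0\}\big),$$

a sum of nonnegative terms. If $\lambda<\Lambda_3$, then Table 1, (4), and (7) give $u+h=Q_{\mathbf n}<K_{\mathbf n}<D$. Hence $g_{\mathbf n}<0$ and $x<1$, so $V>0$. If $\lambda\ge\Lambda_3$, then $Q_y=K_y$ for both signals, so both gaps vanish and $V=0$. ∎

LAS also report that both populations gain relative to the baseline $C^0$. For $\lambda>0$ this holds with a single exception, at which L breaks even.

**Corollary 1.** *Under the same hypotheses, $C^{\mathrm H}<C^0$ and $C^{\mathrm L}\le C^0$. Moreover, $C^{\mathrm L}=C^0$ exactly when $\lambda\in\{0,\Lambda_2\}$.*

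*Proof of Corollary 1.* By (1) and (2),

$$C^{\mathrm L}=\ell_2(D-\bar Q)+x\sum_y\pi_yg_y=\ell_2(D-\bar Q)+x\big(g_{\mathrm L}-\pi_{\mathbf a}\pi_{\mathbf n}(m_{\mathbf a}-m_{\mathbf n})(Q_{\mathbf n}-Q_{\mathbf a})\big).$$

For $\lambda\le\Lambda_2$, Table 1 gives $\bar Q=\bar K$, so $g_{\mathrm L}=0$. Taking $\lambda=0$ shows that $C^0=\ell_2(D-\bar K)$. On $[0,\Lambda_2]$, therefore, $C^0-C^{\mathrm L}$ is a positive multiple of $x(Q_{\mathbf n}-Q_{\mathbf a})$, which is zero at the endpoints and positive between them. For $\lambda>\Lambda_2$ we have $x=0$ and $\bar Q>\bar K$, so $C^{\mathrm L}<C^0$. The claim about $C^{\mathrm H}=C^{\mathrm L}-V$ now follows from Theorem 1. ∎

### 6.2. Social value of information

Define

$$\tilde\lambda=\frac{K_0+\alpha_2D}{2Dm_{\mathbf n}}=\frac{2\alpha_2D+\beta_2-\beta_1}{2Dm_{\mathbf n}},$$

and note that $m_{\mathbf n}=\alpha_1^{\mathbf n}+\alpha_2$ when $\eta=1$.

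**Theorem 2.** *Under the hypotheses of Proposition 1, $W$ is continuous in $\lambda$, and:*

- *(i) in $\phi_1$, it is strictly increasing;*
- *(ii) in $\phi_2$, it is constant;*
- *(iii) in $\phi_3$, it is strictly decreasing if $\tilde\lambda\le\Lambda_2$; strictly increasing up to $\tilde\lambda$ and then strictly decreasing if $\Lambda_2<\tilde\lambda<\Lambda_3$; and strictly increasing if $\tilde\lambda\ge\Lambda_3$;*
- *(iv) in $\phi_4$, it is constant.*

*Proof of Theorem 2.* Summing costs by route rather than by population gives

$$D\bar C=\sum_y\pi_y\big(Q_yg_y+Dc_2^y\big)=\sum_y\pi_y\big(m_yQ_y^2-(K_0+\alpha_2D)Q_y\big)+D\,\ell_2(D).$$

So $W$ is continuous. Since $h=\lambda D$, in the interior of each regime

$$\frac{dW}{d\lambda}=\sum_y\pi_y\big(K_0+\alpha_2D-2m_yQ_y\big)\frac{dQ_y}{dh}.$$

By Table 1, the pair $(dQ_{\mathbf a}/dh,\ dQ_{\mathbf n}/dh)$ is $(-\pi_{\mathbf n},\pi_{\mathbf a})$ in $\phi_1$, is $(0,1)$ in $\phi_3$, and is $(0,0)$ otherwise. Therefore

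$$\frac{dW}{d\lambda}=\begin{cases}2\pi_{\mathbf a}\pi_{\mathbf n}(g_{\mathbf a}-g_{\mathbf n})&\text{in }\phi_1,\\ 2\pi_{\mathbf n}m_{\mathbf n}D\,(\tilde\lambda-\lambda)&\text{in }\phi_3,\\ 0&\text{in }\phi_2\text{ and }\phi_4.\end{cases}$$

In $\phi_1$, (7) and (4) place both loads strictly between $K_{\mathbf a}$ and $K_{\mathbf n}$, so $g_{\mathbf a}>0>g_{\mathbf n}$. All four claims follow. ∎

The next statement extends the corollary of LAS on the socially optimal fraction of informed players.

**Corollary 2.** *Under the same hypotheses, the smallest $\lambda$ that minimizes the social cost is*

$$\lambda_{\min}=\begin{cases}\Lambda_1&\text{if }\tilde\lambda\le\Lambda_2,\\ \tilde\lambda&\text{if }\Lambda_2<\tilde\lambda<\Lambda_3,\\ \Lambda_3&\text{if }\tilde\lambda\ge\Lambda_3.\end{cases}$$

*Proof of Corollary 2.* In each case, Theorem 2 shows that $W$ is nondecreasing up to the stated point, strictly increasing just before it, and nonincreasing after it. ∎

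## 7. Concluding Remarks

The four regimes come from the ordering (4) and the projections (5) and (6). Once these are known, the individual value of information is decided by the signs of two gaps, and the social value by the slopes of two loads. Noise in the signal changes $\pi_y$ and $m_y$ but no step of the argument.

The formulas also identify when private and social incentives conflict in this model. Since $\Lambda_3-\tilde\lambda=(\beta_2-\beta_1)/(2Dm_{\mathbf n})$, the last case of Theorem 2(iii) occurs exactly when the free-flow times are equal. Whenever $\beta_2>\beta_1$, the interval $(\max\{\Lambda_2,\tilde\lambda\},\Lambda_3)$ is nonempty. On that interval an uninformed player would gain by subscribing, while wider subscription raises the social cost.

The proof relies on having two routes, affine costs, and a single uninformed type. It does not address larger networks, or an informative signal for population L.
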